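# Exact Posterior Contraction Rates for Bayesian Sparse Kronecker Product Decomposition with Mixed-Type Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian sparse Kronecker product decomposition (BSKPD) regresses continuous and binary responses on a tensor through two factors with three-parameter beta-normal priors. Suppose that the factors have $p$ and $d$ rows, of which $s$ and $t\le s$ are active. The existing high-dimensional theorem asserts posterior consistency when $st\log(pd)=o(n)$ and gives no rate. For independent Gaussian voxels and a sufficiently small product $\tau$ of the two global shrinkage parameters, we prove that the posterior is uniformly consistent if and only if $s\log(ep/s)+t\log(1/\tau)=o(n)$. When $p\ge n$, this quantity divided by $n$ is the exact squared contraction rate. With polynomially small $\tau$, it equals the minimax rate over a wide range of sparsity levels, none of which is known to the prior. For correlated sub-Gaussian designs we obtain the same upper bound with one extra logarithm, and another choice of shape parameters avoids this factor. All results concern the untempered, untruncated posterior and include the unknown random-effect covariance.

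**Keywords:** Bayesian tensor regression; minimax rate; mixed-type responses; posterior contraction; reverse hypercontractivity; sparse Kronecker product decomposition

## 1 Introduction

An image has far more voxels than a clinical study has subjects, so regression on images relies on structure in the coefficient tensor. Wu and Feng (2023) write this tensor as a short sum of Kronecker products, in which one factor locates the signal and the other describes its local shape. Wang and Huang (2025) put the three-parameter beta-normal (TPBN) prior of Armagan et al. (2011) on both factors and link several continuous and binary responses through Gaussian random effects. Their Theorem 3.2 asserts posterior consistency when $pd=o(n)$, or when the $s\times t$ active block satisfies $st\log(pd)=o(n)$. A block of bounded rank has only $O(s+t)$ free parameters, so this condition gains nothing from the factorization.

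Rates are known in several neighbouring problems. Wang et al. (2025) and Ghosh and Deshpande (2025) treat mixed-type regression on sparse vectors. For a vectorized image, their squared rate reads $st\log(pd)/n$. Huang and Kang (2026) treat a low-rank model for mixed outcomes in which the total number of parameters is $o(n/\log n)$. For Gaussian tensor regression, Guhaniyogi et al. (2017) prove consistency and Suzuki (2015) obtains near-optimal rates without sparsity. The closest result is that of Chakraborty et al. (2020). They put horseshoe priors on one factor of a reduced-rank regression and obtain a minimax prediction rate for a fractional posterior. The benchmark for matrices of bounded rank with sparse rows and columns is $s\log(ep/s)+t\log(ed/t)$, as Yang et al. (2016) show for denoising.

The ordinary BSKPD posterior presents a particular difficulty. For a vector, a small global scale makes the prior probability of $m$ non-negligible coordinates decay like $p^{-cm}$, which pays for the entropy of their locations (Song and Liang, 2023). In a product, one large row of the second factor cancels the global shrinkage of every row of the first. The usual sparsity bound is then unavailable.

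We determine the rate by another route. Heavy tails make the spurious rows compressible at every scale, but only with failure probability $e^{-cm}$. By itself this gives a rate that is too slow by a logarithm. To remove the logarithm, we average over the inactive voxels, which turns the spurious rows into extra random-effect variance. We then rebalance the two factors and use reverse hypercontractivity to undo the averaging. The resulting complexity is additive in $s$ and $t$, and only the smaller support pays for a small global scale. Lower bounds show that both terms are necessary.

Section 2 describes the model and the prior. Section 3 states the conditions and results, and Section 4 discusses their scope. All proofs are in the Supplementary material below.

## 2 Bayesian SKPD

### 2.1 Tensor model with mixed-type responses

The block unfolding of Wu and Feng (2023) is an isometry that sends a tensor to a $p\times d$ matrix and a sum of $R$ Kronecker products to a matrix of rank at most $R$. We work with the unfolded predictor $\mathbf X_i\in\mathbb R^{p\times d}$. Let $\mathbf z_i\in\mathbb R^q$ hold the other covariates, and put $x_i=(\mathbf X_i,\mathbf z_i)$ and $\theta_k=(\mathbf C_k,\boldsymbol\gamma_k)$. The observations $(x_i,\mathbf y_i)$, $i\le n$, are i.i.d., with

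$$
y^*_{ik}=\langle x_i,\theta_k\rangle+w_{ik}+e_{ik},\qquad \mathbf w_i\sim N_K(0,\Sigma),\qquad k=1,\dots,K. \tag{1}
$$

Here $x_i$, $\mathbf w_i$ and the $e_{ik}$ are independent. For a continuous response, $e_{ik}$ is standard normal and $y_{ik}=y_{ik}^*$. For a binary response, $e_{ik}$ is standard logistic and $y_{ik}=1\{y_{ik}^*>0\}$.

The integers $K$ and $R$ are fixed. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and measure the distance to the truth by

$$
\Delta=\Delta(\theta,\Sigma)=\max_k\|\theta_k-\theta_{0k}\|+\|\Sigma-\Sigma_0\|.
$$

### 2.2 Prior and posterior

A *standard row* with shapes $(a,u)$ is $\xi=(G_u/G_a)^{1/2}g$, where $g\sim N(0,I)$ and $G_u,G_a$ are unit-scale gamma variables, all independent. The choice $a=u=1/2$ gives the horseshoe.

In the prior of Wang and Huang (2025), the entries of $\boldsymbol\gamma_k$ and the rows of the two factors are independent copies of $\sqrt{\tau_\ell}\,\xi$ with shapes $(a_\ell,u_\ell)$, for $\ell=0,1,2$ respectively. Equivalently,

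$$
\mathbf C_k=\sqrt\tau\,\mathbf A_k\mathbf B_k^\top,\qquad \tau=\tau_1\tau_2, \tag{2}
$$

where $\mathbf A_k\in\mathbb R^{p\times R}$ and $\mathbf B_k\in\mathbb R^{d\times R}$ have independent standard rows. Independently, $\Sigma$ has a fixed proper inverse-Wishart prior. We denote the prior by $\Pi$, the posterior by $\Pi_n$, and expectation under the truth by $E_0$.

## 3 Theoretical Properties

Section 3.1 explains the two identifiability questions that shape our conditions. Section 3.2 gives the upper bounds, and Section 3.3 gives the lower bounds and the exact rate.

### 3.1 Identifiability issue

The likelihood is unchanged by $(\mathbf A,\mathbf B)\mapsto(\mathbf AW,\mathbf BW^{-\top})$ for invertible $W$. Our results therefore concern $\mathbf C_k$, whose prior depends on $\tau_1$ and $\tau_2$ only through $\tau$.

For a binary response, the size of $\theta_k$ can also be confounded with $\Sigma_{kk}$. Take $p=d=q=K=1$ and let $x_i$ be uniform on $\{(\pm1,0),(0,\pm1)\}$. The law of the data depends only on $F(\mathbf C)$ and $F(\gamma)$, where $F$ is the distribution function of $w+e$. Every value of $\Sigma$ is then matched by some $(\mathbf C,\gamma)$. Eigenvalue conditions on the design thus cannot suffice. We add a density condition, and we require a signal bounded away from zero for binary responses.

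### 3.2 Posterior contraction

Fix a constant $b\ge3$. The conditions concern the design, the truth and the prior.

**Condition (D)**

- (D1) For every unit vector $v$, $E\langle x_i,v\rangle^2\ge1/b$ and $E\exp(\langle x_i,v\rangle^2/b)\le2$.
- (D2) If some response is binary, every one- or two-dimensional orthogonal projection of $x_i$ has a density bounded by $b$.

**Condition (G)** The entries of $\mathbf X_i$ are independent standard normal variables, independent of $\mathbf z_i$.

Condition (D) holds for every centred Gaussian design whose covariance spectrum is bounded above and away from zero. It replaces the sample conditions (L2) and (H2) of Wang and Huang (2025). Read with a single constant, their (H2) bounds the diagonal of the full sample Gram matrix from below and its largest eigenvalue from above. Since that matrix has rank at most $n$, this forces $pd=O(n)$. Condition (D) does not restrict the dimensions.

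**Condition (S)** The truth belongs to the class $\Theta$ defined as follows.

- (S1) There are sets $S,T,S_0$ of sizes $s,t,s_0\ge1$ such that every $\mathbf C_{0k}$ has rank at most $R$ and support in $S\times T$, and every $\boldsymbol\gamma_{0k}$ has support in $S_0$.
- (S2) $\|\theta_{0k}\|\le b$ for all $k$, $\|\theta_{0k}\|\ge1/b$ for binary $k$, and the spectrum of $\Sigma_0$ lies in $[1/b,b]$.

Transposing if necessary, **we assume throughout that $s\ge t$**. Dense factors are allowed, and no lower bound is placed on individual entries or singular values.

**Prior conditions** Put $\underline a=\min(a_0,a_1,a_2)$ and $\kappa=30/\underline a$.

- (P0) $a_0,a_1,a_2,u_0\in(0,1)$ are fixed and $\tau_0\le(nq)^{-\kappa}$.
- (P1) $u_1,u_2\in(0,1)$ are fixed and $\tau\le(npd)^{-\kappa}$.
- (P2) $u_1=(np)^{-2}$, $u_2=(nd)^{-2}$ and $\tau=1$.

Conditions (P0) and (P1) describe the prior in Condition (C3) of Wang and Huang (2025), with smaller global parameters. Theorem 3.2(c) shows that some such reduction is needed. We have not optimized $\kappa$. Condition (P2) is an alternative to (P1) within the same prior family. Define

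$$
D=s_0\log\frac1{\tau_0}+
\begin{cases}
s\log\dfrac{e\max(p,n)}{s}+t\log\dfrac1\tau&\text{under (P1)},\\[2mm]
s\log(np)+t\log(nd)&\text{under (P2)}.
\end{cases}
$$

In all statements, $c,C,M$ are positive constants that depend only on $K,R,b$, the fixed shapes and the inverse-Wishart parameters.

**Theorem 3.1.** *Assume (D) and (P0), and let $0<\varepsilon\le1$. Then*

$$
\sup_\Theta E_0\Pi_n(\Delta>\varepsilon)\le C\exp\Big\{-\frac{c\,n\varepsilon^2}{\log(npd)}\Big\} \tag{3}
$$

*in each of the following cases:*

*(a) (P1) and (G) hold, and $n\varepsilon^2\ge MD$;*

*(b) (P1) holds, and $n\varepsilon^2\ge MD\log\{e+\max(p,d)/D\}$;*

*(c) (P2) holds, and $n\varepsilon^2\ge MD$.*

Since $D\ge\log(npd)$, parts (a) and (c) give contraction at rate $(D/n)^{1/2}$. If $\log(pd)=O(n^\alpha)$ with $\alpha<1$, the right side of (3) is summable for fixed $\varepsilon$, so consistency holds almost surely. When $pd=O(n)$, part (b) also gives consistency whenever $D=o(n)$.

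### 3.3 Sharpness

Put $D_*=s\log(ep/s)+t\log(ed/t)$.

**Theorem 3.2.** *Assume (D).*

*(a) Every estimator satisfies*

$$
\sup_\Theta P_0\{\|\widehat{\mathbf C}_1-\mathbf C_{01}\|^2\ge c\min(1,D_*/n)\}\ge c.
$$

*The same bound holds for the expected posterior probability under any prior.*

*(b) Assume also (P0), (P1), $n\ge\max(t,C)$ and $t\log(1/\tau)\ge C\log(1/\tau_0)$. Then*

$$
\sup_\Theta E_0\Pi_n\big[\|\mathbf C_1-\mathbf C_{01}\|^2\ge c\min\{1,t\log(1/\tau)/n\}\big]\ge1/2.
$$

*(c) Take one continuous response, $R=q=1$, independent standard normal covariates and horseshoe shapes. Let $p=d=\lceil e^{\sqrt n}\rceil$, $\tau_1=\tau_2=1/(np)$ and $\tau_0=1/n$, as (C3) permits. Then $\Pi_n(\Delta\le1)\to0$ in probability for every sequence of truths in $\Theta$.*

**Corollary 3.3.** *Assume (D), (G), (P0), (P1) and $s_0\log(1/\tau_0)=o(n)$.*

*(i) The posterior is consistent uniformly over $\Theta$ if and only if*

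$$
\varepsilon_n^2:=\frac{s\log(ep/s)+t\log(1/\tau)}n\longrightarrow0. \tag{4}
$$

*(ii) If (4) holds, $p\ge n$ and $s_0\log(1/\tau_0)=O\{s\log(ep/s)\}$, the posterior contracts uniformly at rate $\varepsilon_n$ and at no rate $o(\varepsilon_n)$.*

*(iii) In the setting of (ii), let $\log(1/\tau)=O\{\log(npd)\}$. If $s\le p^{1-c}$ for some fixed $c>0$, or if $t\log p=O(s)$, then $\varepsilon_n^2\asymp D_*/n$, which is the minimax rate.*

For example, let $p=d=n^2$, $s=t\asymp n^{0.8}$ and $\tau=(npd)^{-\kappa}$, with $q$ fixed and $\tau_0=(nq)^{-\kappa}$. The active block has about $n^{1.6}$ voxels, so the condition $st\log(pd)=o(n)$ fails. The posterior nevertheless contracts at the minimax squared rate $n^{-0.2}\log n$. Under (P2) it does so for every design satisfying (D).

## 4 Discussion

The BSKPD posterior obtains the statistical benefit of its factorization: the required sample size grows with the sum of the two support sizes. Formula (4) also shows how tuning matters. Excessive global shrinkage costs $\log(1/\tau)$ for each row of the smaller support. The larger support pays only the minimax price $\log(ep/s)$ per row.

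Several limitations remain. The exact rate for fixed shapes uses independent Gaussian voxels, and we do not know whether the extra logarithm in Theorem 3.1(b) is needed under (D) alone. When $p<n$, our upper and lower rates may differ by a logarithm, although the threshold (4) remains exact. Our design conditions concern the law of the covariates, so they do not cover fixed designs. Condition (D2) excludes intercepts and discrete covariates when a binary response is present. Finally, the constants depend on $R$ and $K$.

## Supplementary material

We use the testing and prior-mass framework of Ghosal et al. (2000). Write $\bar n=npd$. In Theorem 3.1 we have $n\ge MD\ge M$, so by enlarging $M$ we may assume that $n$ is large and $D/n$ is small.

### S1. Properties of the prior

Part (iii) below is a quantitative form of the known compressibility of heavy-tailed samples (Gribonval et al., 2012).

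**Lemma S1.** *Let $\xi,\xi_1,\dots,\xi_N$ be independent standard rows in $\mathbb R^R$ with shapes $a,u\in(0,1)$ and density $f$. Let $v$ be a unit vector.*

*(i) $f$ is radially decreasing, and $f(\lambda x)\ge\lambda^{-R-2a}f(x)$ for $\lambda\ge1$.*

*(ii) $f(x)\ge c(1+\|x\|)^{-R-2a}$, $P(\|\xi\|>y)\le Cy^{-2a}$ and $P(|\langle\xi,v\rangle|\le y)\le Cy^u$.*

*(iii) For any matrix $B$, let $V_{(1)}\ge\dots\ge V_{(N)}$ be the ordered values of $\|B\xi_j\|^2$. For $\delta\in(0,1)$ and $m\ge1$,*

$$
P\Big(\sum_{j>m}V_{(j)}>\delta^2\sum_jV_{(j)}\Big)\le\min\Big[Ce^{-cm},\ N\{2Nu\log(N/\delta^2)\}^{\lfloor m\rfloor}\Big],
$$

*where $c$ and $C$ depend only on $a$ and $\delta$.*

*(iv) For $1\le m\le N$ and $x>0$,*

$$
P\Big\{\sum_j\langle\xi_j,v\rangle^2\le x^2m(N/m)^{1/a}\Big\}\le(Cx)^{cm}.
$$

*Proof.* The density is radially decreasing because it is a normal scale mixture. Since $G_a\overset d=G_{a+1}U^{1/a}$ with $U$ uniform, we can write $\xi=U^{-1/(2a)}\xi'$ with $\xi'$ independent of $U$. Conditioning on $U\le\lambda^{-2a}$ gives $P(\xi\in\lambda E)\ge\lambda^{-2a}P(\xi\in E)$ for Borel sets $E$. This proves (i) and the first bound in (ii). The other two bounds follow from $E\|\xi'\|^{2a}<\infty$ and $E|\langle\xi,v\rangle|^{-u}<\infty$.

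For (iii), assume $B\ne0$. The survival function of $\|B\xi\|^2$ satisfies $\bar F(\lambda y)\ge\lambda^{-a}\bar F(y)$. Represent the uniform order statistics $\bar F(V_{(j)})$ as $\Gamma_j/\Gamma_{N+1}$, where the $\Gamma_j$ are partial sums of unit exponentials. Then

$$
V_{(j)}\le V_{(i)}(\Gamma_i/\Gamma_j)^{1/a},\qquad i\le j.
$$

Take $i=\lceil\alpha m\rceil$ for a small constant $\alpha$. We may assume $1/\alpha\le m<N$. Outside an event of probability $Ce^{-c\alpha m}$, we have $\Gamma_i\le2i$ and $\Gamma_j\ge j/2$ for all $j>m$. Since $a<1$, it follows that

$$
\sum_{j>m}V_{(j)}\le C(i/m)^{1/a-1}\,iV_{(i)}\le C\alpha^{1/a-1}\sum_jV_{(j)}.
$$

A small $\alpha$ gives the first bound. For the second, the event implies $V_{(\lfloor m\rfloor+1)}>\delta^2V_{(1)}/N$. The density of $\log G_u$, and hence that of $\log\|B\xi\|^2$, is at most $1/\Gamma(u)\le2u$. Take a union bound over the maximizing index and $\lfloor m\rfloor$ others.

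For (iv), put $y=2x(N/m)^{1/(2a)}$ and form $m'=\lceil m/2\rceil$ disjoint groups of $l=\lfloor N/m'\rfloor\ge N/(2m)$ indices. On the event, at most $m/4$ of the $|\langle\xi_j,v\rangle|$ exceed $y$, so at least half of the groups contain none. For one group this has probability at most $\exp(-cly^{-2a})$ if $y\ge1$, and at most $Cy^ue^{-c(l-1)}$ if $y<1$. Both are at most $Cx^c$ for $x\le1$. For small $x$, the union bound $2^{m'}(Cx^c)^{m'/2}$ gives the claim, which is otherwise trivial. ∎

### S2. The marginal likelihood

Let $L(\theta,\Sigma)$ be the likelihood ratio against the truth, with the random effects integrated out. Let $\mathcal M=\int L\,d\Pi$.

**Lemma S2.** *Under the assumptions of Theorem 3.1, $E_0\mathcal M^{-1}\le e^{CD}$. Consequently, for every $[0,1]$-valued function $\psi$ of the parameter and the data,*

$$
E_0\int\psi\,d\Pi_n\le e^{CD}\Big(\int E_{\theta,\Sigma}\psi\,d\Pi\Big)^{1/2}. \tag{5}
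$$

*Proof.* Apply data processing for the $\chi^2$ divergence to the latent normal vectors in (1), and integrate over $x_i$ using (D1). For $\Delta\le c$ this gives $E_0L^{-1}\le e^{Cn\Delta^2}$. Jensen's inequality then yields

$$
E_0\mathcal M^{-1}\le e^{Cnr^2}/\Pi(\Delta\le r),\qquad r\le c. \tag{6}
$$

We show that $\Pi(\Delta\le C\sqrt{s/n})\ge e^{-CD}$. By independence, it suffices to treat $\Sigma$ and one response.

The event $\|\Sigma-\Sigma_0\|\le1/n$ has probability at least $n^{-C}$. By Lemma S1(ii), each entry of $\boldsymbol\gamma$ in $S_0$ is within $1/n$ of its true value with probability at least $\tau_0^C$. With probability at least $1/2$, all the other entries are at most $1/(nq)$ in absolute value. Now write $\mathbf C_0=\mathbf A_0\mathbf B_0^\top$, with factors of bounded norm supported on $S$ and $T$.

Under (P1), put $h=(ep/s)^{1/(2a_1)}$ and $h'=1/(nh\sqrt\tau)\ge\bar n^{13/\underline a}$. Consider the events

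$$
\|\mathbf A_j-h\sqrt n\,\mathbf A_{0j}\|\le h\ \ (j\in S),\qquad\|\mathbf A_{S^c}\|\le Ch\sqrt s,
$$

$$
\|\mathbf B_j-h'\sqrt n\,\mathbf B_{0j}\|\le h'\ \ (j\in T),\qquad\|\mathbf B_{T^c}\|\le h'.
$$

By (2), together they imply $\|\mathbf C-\mathbf C_0\|\le C\sqrt{s/n}$. By Lemma S1(ii) and concavity of the logarithm, the first has probability at least

$$
\prod_{j\in S}ch^{-2a_1}(2+\sqrt n\|\mathbf A_{0j}\|)^{-R-2a_1}\ge\exp\{-s\log(ep/s)-Cs\log(en/s)\}.
$$

The same calculation gives at least $\tau^{Ct}$ for the third, and the fourth has probability at least $1/2$. For the second, all rows outside $S$ have length at most $Ch$ with probability at least $(1-s/(2p))^p\ge e^{-s}$. Given this, their expected total squared length is at most $Cph^{2-2a_1}\le Csh^2$, and Markov's inequality applies.

Under (P2), we have $P(1\le G_u/G_a\le2)\ge cu$. Each row of $\mathbf A_S$ is therefore within $1/n$ of its target with probability at least $cu_1n^{-R}$. Also $P(G_u>y)\le2u\{1+\log_+(1/y)\}$, so $P\{\|\mathbf A_j\|>1/(np)\}\le Cu_1\log(np)\le1/(2p)$. The same bounds for $\mathbf B$ complete the prior-mass estimate.

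Finally, $\int\psi\,d\Pi_n\le(\mathcal M^{-1}\int\psi L\,d\Pi)^{1/2}$, and the Cauchy–Schwarz inequality gives (5). ∎

### S3. Tests

Fix $\delta\in(0,1)$ and $m_0,m_1,m_2\ge1$. Call a matrix *row-compressible* if, among its rows outside $S$, those other than the $\lfloor m_1\rfloor$ longest carry at most a fraction $\delta^2$ of the total squared length. Define *column-compressible* in the same way with $T$ and $m_2$.

Let $\mathcal F$ be the set of parameters such that every $\mathbf C_k$ has rank at most $R$ and is compressible in both senses, and every $\boldsymbol\gamma_k$ has at most $m_0$ entries exceeding $1/(nq)$ in absolute value. Put

$$
h_N(m)=m\log(e+N/m),\qquad J=h_p(m_1)+h_d(m_2)+m_0\log(nq)+s+t+s_0.
$$

**Lemma S3.** *Under (D), there are constants $\delta$ and $C_*$ with the following property. If $r\le1$ and $nr^2\ge C_*J$, there is a test of the truth against $\mathcal F\cap\{\Delta>r\}$ whose two error probabilities are at most $Ce^{-cnr^2}$.*

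*Proof.* Fix a response and put $\vartheta=\theta_k-\theta_{0k}$, $v=\Sigma_{kk}$, $v_0=(\Sigma_0)_{kk}$ and $\Delta_k=\|\vartheta\|+|v-v_0|$.

On $\mathcal F$, delete all rows, columns and entries of $\vartheta$ except those in the true supports and the $m_1$, $m_2$ and $m_0$ largest outside them. This changes $\vartheta$ by at most $2\delta\|\vartheta\|+1/n$ and leaves a matrix part of rank at most $2R$. The unit sphere of $N_1\times N_2$ matrices of rank at most $2R$ has a $\delta$-net of size $(9/\delta)^{2R(N_1+N_2+1)}$ (Candès and Plan, 2011, Lemma 3.1). Counting supports, the truncated vectors of norm at most one therefore have a $\delta$-net of size $e^{C_\delta J}$.

We construct a bounded statistic $Y$ whose conditional mean $\mu(x)$ has two properties in $L^2$ of the design law:

- (T1) $\|\mu-\mu_0\|_2\ge c\min(1,\Delta_k)$.
- (T2) For $1/(n\delta)\le r'\le1$, the functions $\mu$ arising from $\mathcal F\cap\{\min(1,\Delta_k)\le2r'\}$ are covered by $e^{C_\delta J}$ balls of radius $C\delta^{1/4}r'$.

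*Continuous response.* The residual $\tilde y=y_k-\langle x,\theta_{0k}\rangle$ is $\langle x,\vartheta\rangle$ plus an independent $N(0,1+v)$ variable. By (D1) and the Paley–Zygmund inequality, $\tilde y^2\ge c(\|\vartheta\|^2+v)$ with probability at least $c$. A single test that counts large residuals thus rejects all alternatives with $\Delta_k\ge C$, with errors $e^{-cn}$.

We restrict to the remaining alternatives and take $Y=(1\{\tilde y>0\},1\{\tilde y>1\})$. The first coordinate gives $\|\mu-\mu_0\|_2\ge c\|\vartheta\|$, again by Paley–Zygmund. The second gives $\|\mu-\mu_0\|_2\ge c|v-v_0|-C\|\vartheta\|$. Together these prove (T1). Since $\mu$ is Lipschitz in $(\vartheta,v)$, the net above proves (T2).

*Binary response.* Take $Y=y_k$. Then $\mu(x)=P(\langle x,\theta_k\rangle+\sqrt v\,g+e>0\mid x)$ with $g$ standard normal. For $r'<1/2$, (T2) follows from the Lipschitz property.

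For $r'\ge1/2$, normalize $(\theta_k,\sqrt v,1)$ to unit length, which leaves $\mu$ unchanged. The normalized vectors have a $C\delta$-net of size $e^{C_\delta J}$. By (D2), the normalized linear form in $(x,g,e)$ has a bounded density. Moving its coefficients by $C\delta$ changes its sign with probability at most $C\sqrt\delta$, which proves (T2).

Suppose that (T1) fails, so that $\|\mu-\mu_0\|_2/\min(1,\Delta_k)\to0$ along a sequence of designs and parameters. Let $(\xi_1,\xi_2)$ be orthonormal coordinates of $x$ in a plane containing $\theta_{0k}$ and $\theta_k$, with the first axis along $\theta_{0k}$. Pass to a subsequence along which:

- the law of $(\xi_1,\xi_2)$ converges weakly to a law $\nu$, whose density is at most $b$;
- $\|\theta_{0k}\|\to\alpha_0>0$ and $v_0\to\bar v$;
- the normalized coefficients of $(\xi_1,\xi_2,g,e)$ converge to $(\alpha_1,\dots,\alpha_4)$.

The functions $\mu$ converge locally uniformly outside at most one line, which is $\nu$-null. Hence, for $\nu$-almost every $(\xi_1,\xi_2)$,

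$$
P(\alpha_3g+\alpha_4e<\alpha_1\xi_1+\alpha_2\xi_2)=P(\sqrt{\bar v}\,g+e<\alpha_0\xi_1).
$$

The right side lies in $(0,1)$, so $(\alpha_3,\alpha_4)\neq0$. Both sides are then real analytic, and they agree everywhere. Thus $\alpha_2=0$, $\alpha_1>0$, and $(\alpha_3g+\alpha_4e)/\alpha_1$ has the law of $(\sqrt{\bar v}\,g+e)/\alpha_0$. Comparing the domains of the moment generating functions gives $\alpha_1/\alpha_4=\alpha_0$. Comparing variances then gives $\alpha_3/\alpha_4=\sqrt{\bar v}$. Therefore $\Delta_k\to0$.

Let $\varphi$ be the density of $\sqrt{\bar v}\,g+e$. By Taylor expansion, along a further subsequence $(\mu-\mu_0)/\Delta_k$ converges locally uniformly to

$$
(\beta_1\xi_1+\beta_2\xi_2)\varphi(\alpha_0\xi_1)+\tfrac12\beta_3\varphi'(\alpha_0\xi_1),\qquad(\beta_1,\beta_2,\beta_3)\ne0.
$$

This limit vanishes $\nu$-almost everywhere, hence everywhere. But $\varphi'/\varphi$ is bounded and not identically zero, so all three coefficients vanish. This contradiction proves (T1).

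*Assembling the tests.* Choose $\delta$ small. By (T1) and (T2), each shell $r'<\min(1,\Delta_k)\le2r'$ is covered by $e^{CJ}$ balls with centres $\mu_1$ in the shell and radii at most $\|\mu_1-\mu_0\|_2/2$. For each ball, reject when

$$
\frac1n\sum_i\langle Y_i-\mu_0(x_i),\mu_1(x_i)-\mu_0(x_i)\rangle>\tfrac14\|\mu_1-\mu_0\|_2^2.
$$

The mean is zero under the truth and at least $\frac12\|\mu_1-\mu_0\|_2^2$ on the ball. Bernstein's inequality bounds both errors by $e^{-cnr'^2}$. For any fixed $c'>0$ and large $C_*$, a union over balls, dyadic shells and responses handles all alternatives with $\max_k\Delta_k>c'r$.

It remains to treat $\max_k\Delta_k\le c'r$ with $|(\Sigma-\Sigma_0)_{kl}|\ge r/(2K)$ for some $k\ne l$. Let $Y_k,Y_l$ be the first coordinates of the statistics above. By Gaussian differentiation, the derivative of $EY_kY_l$ in $\Sigma_{kl}$ is the expectation of a product of two normal or logistic densities. Their arguments have bounded second moments, so this derivative is at least $c$ along the segment from $\Sigma_0$ to $\Sigma$. The dependence on $\theta$ and on the diagonal is Lipschitz. Thus $|EY_kY_l-E_0Y_kY_l|\ge cr$ for small $c'$, and Hoeffding's inequality gives the remaining tests. ∎

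### S4. Proof of Theorem 3.1(b) and (c)

Fix a dyadic $\rho\in[\varepsilon/2,1/2]$ and consider the shell $\rho<\min(1,\Delta)\le2\rho$. Call a set *negligible* if its expected posterior probability is at most $C\exp(-cn\rho^2/\log\bar n)$. These bounds sum to (3), so it suffices to show that every shell is negligible.

Let $r_0=1/(4b)$ and take $\delta$ from Lemma S3. For a small constant $\eta$, define $m_0,m_1,m_2$ by

$$
m_0\log(nq)=h_p(m_1)=h_d(m_2)=\eta n\rho^2.
$$

Choose $\eta$ so that, for large $M$, Lemma S3 applies with both $r=\rho$ and $r=r_0$. The function $h_N$ is increasing, $h_N(m)/m$ is decreasing, and $h_p(s),h_d(t)\le2D$. Hence, for any fixed $\omega\in(0,1)$ and large enough $M$,

$$
s\le\omega m_1,\qquad t\le\omega m_2,\qquad\min(m_1,m_2)\ge\eta n\rho^2/\log\bar n. \tag{7}
$$

By Lemma S3 and (5), the part of the shell in $\mathcal F$ is negligible. By (P0) and Lemma S1(ii), the restriction on $\boldsymbol\gamma_k$ fails with prior probability at most $(nq)^{-m_0}=e^{-\eta n\rho^2}$. This set is also negligible, and we discard it.

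Say that *failure 1* occurs if some $\mathbf C_k$, or its restriction to the columns $T$, is not row-compressible. Say that *failure 2* occurs if some $\mathbf C_k$, or its restriction to the rows $S$, is not column-compressible. Only these two events remain. Given $\mathbf B_k$, Lemma S1(iii) applies to the rows outside $S$, and given $\mathbf A_k$ it applies to the columns outside $T$.

In case (b), failure $\ell$ has prior probability at most $Ce^{-cm_\ell}$, and $m_\ell\ge\eta MD/4$. In case (c), the second bound of Lemma S1(iii) gives at most $Cp(np)^{-\lfloor m_1\rfloor/2}\le Ce^{-c\eta n\rho^2}$ for failure 1, and likewise for failure 2. In both cases (5) and (7) show that the failures are negligible. ∎

### S5. Two further lemmas

The first lemma shrinks one factor while almost preserving the product. Its cost in prior mass does not involve the many short rows of that factor.

**Lemma S4.** *Let $\lambda\ge1$ and $0<H_0\sqrt N\le\beta$. There is a map $(A,B)\mapsto(A^+,B^+)$ on $\mathbb R^{s\times R}\times\mathbb R^{N\times R}$ such that*

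$$
\|B^+\|_{\rm op}\le2\beta+\|B\|_{\rm op}/\lambda,\qquad\|A_j^+\|\le\lambda\|A_j\|,
$$

$$
\|A^+-A\|\le\lambda\|AB^\top\|/\beta,\qquad\|A^+B^{+\top}-AB^\top\|\le H_0\sqrt N\,\|A^+-A\|.
$$

*If $A$ and $B$ have independent standard rows with shapes in $(0,1)$, then for every $F\ge0$,*

$$
E\big[F(A^+,B^+);\ B\text{ has at most }m\text{ rows longer than }H_0\big]\le\lambda^{(R+2)(s+m)}EF(A,B).
$$

*Proof.* Let $\tilde B$ have rows $(1-H_0/\|B_j\|)_+B_j$. Let $W$ be the symmetric matrix that multiplies each right singular vector of $\tilde B$ with singular value $\sigma>\beta$ by $\sigma/\{\beta+(\sigma-\beta)/\lambda\}$, and is the identity on their orthogonal complement. Then $I\preceq W\preceq\lambda I$. Set

$$
A^+=AW,\qquad B^+=(B-\tilde B)+\tilde BW^{-1}.
$$

The first two bounds are immediate. Since $W-I$ acts only where $\tilde B$ has singular values above $\beta$,

$$
\|A(W-I)\|\le\lambda\|A\tilde B^\top\|/\beta\le\lambda\|AB^\top\|/\beta.
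$$

The fourth bound follows from $A^+B^{+\top}-AB^\top=A(W-I)(B-\tilde B)^\top$.

For the last claim, write $B^+=B-(1-1/\lambda)\Psi(B)$, where $\Psi(B)$ soft-thresholds the singular values of $\tilde B$ at $\beta$. The map $\Psi$ is a composition of two proximal maps, so it is 1-Lipschitz. Hence $B\mapsto B^+$ is Lipschitz and injective.

Almost everywhere on the stated event, $\Psi$ depends locally on at most $m$ rows, so its derivative has rank at most $Rm$. The Jacobian matrix of $B\mapsto B^+$ therefore has at most $Rm$ eigenvalues different from one, each of modulus at least $1/\lambda$. Its determinant is at least $\lambda^{-Rm}$ in absolute value. No row of $B$ becomes longer, so the density of $B$ does not decrease.

For fixed $B$, the linear map $A\mapsto AW$ has determinant at least one. By Lemma S1(i), it reduces the density by at most a factor $\lambda^{(R+2)s}$. Change variables first in $A$ and then in $B$. ∎

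For one observation $\mathbf y$, let $\phi(\zeta)$ be its density given that $(\langle x,\theta_k\rangle+w_k)_k=\zeta$. Put $\Upsilon(\zeta)=1+\sum_k(y_k-\zeta_k)^2$, with the sum over continuous responses.

**Lemma S5.** *Let $(w,\hat w)$ be centred and jointly normal. Suppose that both marginal covariances have spectrum in $[1/(2b),2b]$ and that the cross-covariance $Q$ satisfies $\|Q\|\le c$. Then $\|\nabla_\zeta\log E\phi(\zeta+w)\|\le C\Upsilon(\zeta)^{1/2}$, and*

$$
\frac{E\,\phi(\zeta+w)\phi(\hat\zeta+\hat w)}{E\phi(\zeta+w)\,E\phi(\hat\zeta+\hat w)}\le\exp\big[C\|Q\|\{\Upsilon(\zeta)+\Upsilon(\hat\zeta)\}\big].
$$

*Proof.* The function $\log\phi$ is concave with Hessian at least $-I$, and its gradient $g$ at $\zeta$ satisfies $\|g\|^2\le K\Upsilon(\zeta)$. Hence $\phi(\zeta+w)\le\phi(\zeta)e^{\langle g,w\rangle}$, while Jensen's inequality gives $E\phi(\zeta+w)\ge c\phi(\zeta)$.

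Let $\tilde E$ denote expectation under the law of $w$ tilted by $\phi(\zeta+w)$. The two bounds give $\tilde Ee^{c\|w\|^2}\le e^{C\Upsilon(\zeta)}$. The gradient in the statement equals $\operatorname{Cov}(w)^{-1}\tilde Ew$, which proves the first claim. The joint density of $(w,\hat w)$, divided by the product of its marginals, is at most $\exp\{C\|Q\|(1+\|w\|^2+\|\hat w\|^2)\}$. Integrate this under the two tilted laws and apply Jensen's inequality. ∎

We also use the reverse hypercontractive inequality of Borell (1982). Let $X,X'$ be independent standard normal vectors, let $F>0$, and put $\mathcal T_\lambda F(X)=E\{F(\lambda X+\sqrt{1-\lambda^2}X')\mid X\}$. The inequality states that $\|\mathcal T_\lambda F\|_{q'}\ge\|F\|_{p'}$ when $q'<p'<1$ and $0\le\lambda^2\le(1-p')/(1-q')$. Taking $\lambda=p'=1/2$ and $q'=-1$, and then using Hölder's inequality, we obtain

$$
E(\mathcal T_{1/2}F)^{-1}\le(EF^{1/2})^{-2}\le EF^2/(EF)^3. \tag{8}
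$$

### S6. Proof of Theorem 3.1(a)

We continue from Section S4. Fix a nonempty $I\subset\{1,2\}$ and consider the part of the shell on which exactly the failures in $I$ occur. Put $m=\sum_{\ell\in I}m_\ell$. If $1\in I$, we may assume $p-s>m_1$, since failure 1 is otherwise impossible. Likewise, $d-t>m_2$ if $2\in I$. We will choose a small constant $c_0$, then $\omega$ in (7), and finally $M$.

Let $S^*=S$ if $1\in I$, and $S^*=\{1,\dots,p\}$ otherwise. Define $T^*$ in the same way. The *inner variables* are $\chi=(\mathbf A_{k,S^*},\mathbf B_{k,T^*},\boldsymbol\gamma_k)_k$, and the remaining rows are *outer*. Write $\mathbf C_k=\mathbf C_k^\circ+\mathbf C_k'$, where $\mathbf C_k^\circ$ is the restriction to $S^*\times T^*$. Put

$$
\theta_k^\circ=(\mathbf C_k^\circ,\boldsymbol\gamma_k),\qquad G=(\langle\mathbf C_k',\mathbf C_l'\rangle)_{k,l},\qquad\tilde\Sigma=\Sigma+G.
$$

Let $\mathcal G$ be generated by the responses, the $\mathbf z_i$ and the restrictions $\mathbf X_i^\circ$ of $\mathbf X_i$ to $S^*\times T^*$. Under the truth, the other voxels are standard normal and independent of $\mathcal G$. Therefore

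$$
E_0\{L(\theta,\Sigma)\mid\mathcal G\}=L(\theta^\circ,\tilde\Sigma). \tag{9}
$$

We bound the numerator of the posterior by a first moment and its denominator by a second moment, as is done for partition functions of spin glasses (Talagrand, 2011).

**Step 1: localization.** By the definition of the failures, $(\theta^\circ,\tilde\Sigma)\in\mathcal F$. Take the test of Lemma S3 with $r=r_0$ and average it over the voxels outside $S^*\times T^*$. By (9), the averaged test has the same power at $(\theta,\Sigma)$ as the original test has at $(\theta^\circ,\tilde\Sigma)$. By (5), we may therefore restrict to $\Delta(\theta^\circ,\tilde\Sigma)\le r_0$. Then

$$
\|\mathbf C_k^\circ\|\le b+1,\qquad\|\mathbf C_k'\|\le C\rho. \tag{10}
$$

The second bound follows from $\Delta\le2\rho$ if $\rho<1/2$, and from $G\preceq\tilde\Sigma$ if $\rho=1/2$.

Let $\mathrm{RSS}(\theta^\circ)$ be the residual sum of squares of the continuous responses at $\theta^\circ$. Under $(\theta,\Sigma)$ these residuals are normal with bounded variances, so $\mathrm{RSS}(\theta^\circ)>C_1n$ has probability at most $e^{-n}$ for a constant $C_1$. By (5), we may restrict to $\mathrm{RSS}(\theta^\circ)\le C_1n$.

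Put $H=\bar n^{2/\underline a}$ and $m_*=\omega\eta n\rho^2/\log\bar n\le\omega\min(m_1,m_2)$. By Lemma S1(ii), the prior probability that more than $m_*$ factor rows are longer than $H$ is at most $\bar n^{-m_*}$. We discard this negligible set. We also assume $\max_i\|\mathbf X_i^\circ\|\le\bar n$, which fails with probability at most $e^{-cn}$.

Let $\mathcal E$ be the event, depending only on the factors, that the failures in $I$ occur, that (10) holds, and that at most $m_*$ rows are longer than $H$.

**Step 2: the probability of $\mathcal E$ given $\chi$.** If $1\in I$, define

$$
r_1^2=\frac{c_0}n\log\Big(e+\frac p{m_1}\Big)=\frac{c_0\eta\rho^2}{m_1},\qquad\Lambda_1=\Big(\frac p{\omega m_1}\Big)^{1/(2a_1)},\qquad\beta_1=\frac{r_1}{\sqrt\tau\Lambda_1}.
$$

Let $\lambda_1\in\{1,2,4,\dots\}$ be the least value with $\max_k\|\mathbf B_{k,T^*}\|_{\rm op}\le\lambda_1\beta_1$. If $2\in I$, define $r_2,\Lambda_2,\beta_2,\lambda_2$ with the two factors interchanged.

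Given $\chi$, failure $\ell\in I$ has prior probability at most $Ce^{-cm_\ell}$ by Lemma S1(iii). If $\lambda_1>1$, choose $k$ attaining the maximum, and let $v$ be a leading right singular vector of $\mathbf B_{k,T^*}$. Then (10) implies

$$
\sum_{j\notin S}\langle\mathbf A_{kj},v\rangle^2\le\frac{C\rho^2}{\tau\lambda_1^2\beta_1^2}\le\frac{Cm_1\Lambda_1^2}{\lambda_1^2}.
$$

Lemma S1(iv) applies with $N=p-s\ge\max(m_1,p/2)$. The same argument applies to the columns. With $\lambda_*=C\omega^{-1/(2\underline a)}$, we obtain

$$
\Pi(\mathcal E\mid\chi)\le C\prod_{\ell\in I}\min\{e^{-cm_\ell},(\lambda_*/\lambda_\ell)^{cm_\ell}\}, \tag{11}
$$

where $c$ does not depend on $\omega$. When $|I|=2$, we have taken the geometric mean of the two bounds.

By (7) and (11), the part of $\mathcal E$ on which some $\lambda_\ell>\bar n$ has prior probability at most $Ce^{-c\eta n\rho^2}$. We discard it. Let $\mathcal M_I$ be the integral of $L\,d\Pi$ over what remains of our part of the shell.

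**Step 3: rebalancing the factors.** Put $\mathcal N=\{\tilde\Sigma:\|\tilde\Sigma-\Sigma_0\|\le r_0\}$ and

$$
F_j(\chi)=1\{\mathrm{RSS}(\theta^\circ)\le jC_1n\}\int_{\mathcal N}L(\theta^\circ,\tilde\Sigma)\,d\tilde\Sigma,\qquad j=1,2.
$$

The inverse-Wishart density is bounded, so (9) gives

$$
E_0(\mathcal M_I\mid\mathcal G)\le C\int_{\max_\ell\lambda_\ell\le\bar n}F_1(\chi)\,\Pi(\mathcal E\mid\chi)\,d\Pi(\chi). \tag{12}
$$

Let $\Xi$ be the set of $\chi$ for which $\lambda_\ell\le4$ for all $\ell\in I$. For fixed values of the $\lambda_\ell$, we map the $\chi$ that contribute to (12) into $\Xi$. If $1\in I$, apply Lemma S4 to each pair $(\mathbf A_{k,S},\mathbf B_{k,T^*})$ with $(\lambda,\beta,H_0)=(\lambda_1,\beta_1,H^2)$. If $2\in I$, next apply it with the factors interchanged and with $(\lambda_2,\beta_2,H^2)$.

Since $\sqrt\tau\beta_\ell\ge\bar n^{-1/\underline a}$, Condition (P1) gives $\beta_\ell\ge\bar n^{14/\underline a}$, so the lemma applies. Each application changes the factor that is not being shrunk by at most $\bar n^{3/\underline a}$, which is less than every $\beta_\ell$. The final point $\chi^+$ thus lies in $\Xi$. Each application changes $\mathbf C_k^\circ$ by at most

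$$
\sqrt\tau\,H^2\sqrt{p+d}\ \bar n^{3/\underline a}\le\bar n^{-3}.
$$

Every linear predictor therefore moves by at most $1/n$, and Lemma S5 gives $F_1(\chi)\le CF_2(\chi^+)$.

The first application lengthens rows by at most a factor $\lambda_1\le H$. So in each application at most $m_*$ rows are longer than $H^2$. By (7), the total cost in Lemma S4 is at most $\prod_{\ell\in I}\lambda_\ell^{C\omega m_\ell}$. Multiply this by (11) and sum over the dyadic values of the $\lambda_\ell$. Since $\omega\log\lambda_*\to0$ as $\omega\to0$, for small $\omega$ we get

$$
E_0(\mathcal M_I\mid\mathcal G)\le C_\omega e^{-c_1m}Z_0,\qquad Z_0=\int_\Xi F_2\,d\Pi, \tag{13}
$$

with $c_1>0$ independent of $\omega$. If $Z_0=0$ there is nothing more to prove.

**Step 4: the denominator.** For an outer index $j$ on side 1, let $V_j=\max_k\|\mathbf A_{kj}\|/\Lambda_1$. By Lemma S1(ii),

$$
\Pi(V_j>y)\le C(\omega m_1/p)y^{-2a_1},\qquad E(V_j^{1+a_1}\mid V_j\le1)\le C\omega m_1/p. \tag{14}
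$$

Use the corresponding definitions and bounds on side 2. Let $O$ be the event that, on each side $\ell\in I$, all $V_j\le1$ and $\sum_jV_j^2\le C\omega m_\ell$. By (14) and Markov's inequality, $O$ has probability at least $1/2$ given that all $V_j\le1$. Hence $\Pi(O)\ge\frac12e^{-C\omega m}$.

On $\Xi\times O$, an outer row or column of $\mathbf C_k'$ on side $\ell$ has length at most $4r_\ell V_j$, apart from the block $S^c\times T^c$ when $|I|=2$. That block has norm at most $\sqrt{\tau pd}\,\Lambda_1\Lambda_2\le1/n$. Thus $\|G\|\le C\omega$, and $\tilde\Sigma-4G\succeq I_K/(2b)$ for $\tilde\Sigma\in\mathcal N$ and small $\omega$. For $\lambda\in\{0,1,2\}$, define

$$
Z_\lambda=\int_\Xi1\{\mathrm{RSS}(\theta^\circ)\le2C_1n\}\int_{\mathcal N}E_\Pi\big[L(\theta^\circ+\lambda\mathbf C',\tilde\Sigma-\lambda^2G)\,\big|\,\chi,O\big]\,d\tilde\Sigma\,d\Pi(\chi).
$$

For $\lambda=0$ this agrees with (13). The inverse-Wishart density is bounded below on compact sets of positive definite matrices, so

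$$
\mathcal M\ge c\,\Pi(O)Z_1. \tag{15}
$$

Given $\mathcal G$, regard $Z_1$ and $Z_2$ as functions of the remaining voxels. As in (9), $E_0(Z_2\mid\mathcal G)=Z_0$. The operator $\mathcal T_{1/2}$ halves the coefficient $2\mathbf C'$ and adds $3G$ to the covariance, so $\mathcal T_{1/2}Z_2=Z_1$. By (8),

$$
E_0(Z_0/Z_1\mid\mathcal G)\le E_0(Z_2^2\mid\mathcal G)/Z_0^2. \tag{16}
$$

Expand $Z_2^2$ using two copies of the parameters, the second marked by hats. After the voxels are integrated out, the two latent vectors have covariances in $\mathcal N$ and cross-covariance $Q=4(\langle\mathbf C_k',\hat{\mathbf C}_l'\rangle)_{k,l}$. We have $\|Q\|\le C\omega$, and, uniformly in $\chi,\hat\chi\in\Xi$,

$$
n\|Q\|\le C+C\sum_{\ell\in I}nr_\ell^2\sum_{j\text{ on side }\ell}V_j\hat V_j.
$$

By Lemma S5 and the bound on RSS, the right side of (16) is at most

$$
C\,E\exp\Big(C\sum_{\ell\in I}nr_\ell^2\sum_{j\text{ on side }\ell}V_j\hat V_j\Big),
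$$

where both copies are conditioned on $O$, and $C$ depends on neither $c_0$ nor $\omega$.

At the cost of a factor 4, we may condition only on $V_j,\hat V_j\le1$, which makes all these variables independent. On side 1, put $y=Cnr_1^2=Cc_0\log(e+p/m_1)$. By (14),

$$
Ee^{yV_j\hat V_j}\le1+ye^y(EV_j)^2\le1+Cye^y\Big(\frac{\omega m_1}p\Big)^{2/(1+a_1)}\le1+\frac{C\omega m_1}p.
$$

The last step holds for small $c_0$, because $2/(1+a_1)>1$ and $m_1\le p$. Side 2 is identical. Multiplying over $j$ bounds (16) by $Ce^{C\omega m}$. With (15), this gives

$$
E_0(\mathcal M^{-1}\mid\mathcal G)\le Ce^{C\omega m}/Z_0. \tag{17}
$$

**Step 5: conclusion.** Since $\mathcal M_I/\mathcal M\le1$, the Cauchy–Schwarz inequality, (13) and (17) give

$$
E_0(\mathcal M_I/\mathcal M\mid\mathcal G)\le\{E_0(\mathcal M_I\mid\mathcal G)\,E_0(\mathcal M^{-1}\mid\mathcal G)\}^{1/2}\le C_\omega e^{-(c_1-C\omega)m/2}.
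$$

Fix $\omega$ small enough that $C\omega\le c_1/2$. By (7), this part of the shell is negligible. There are three choices of $I$, so the proof is complete. ∎

### S7. Proofs of Theorem 3.2 and Corollary 3.3

In (a) and (b), take $\Sigma_0=I_K$, $\boldsymbol\gamma_{0k}=(1,0,\dots,0)^\top$ for all $k$, and $\mathbf C_{0k}=0$ for $k>1$.

*Proof of Theorem 3.2(a).* The sparse Varshamov–Gilbert bound gives at least $\max[3,\exp\{cs\log(ep/s)\}]$ vectors that are $s$-sparse, lie in the unit ball of $\mathbb R^p$, and are pairwise $c$-separated. Place $r$ times such a vector in the first column of $\mathbf C_{01}$. By data processing, the pairwise Kullback–Leibler divergences are at most $Cnr^2$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives the bound with $r^2=c\min\{1,s\log(ep/s)/n\}$. Using the first row gives the term $t\log(ed/t)$.

For a posterior, take as estimator the centre of a ball of radius $r'$ with posterior mass above $1/2$, when one exists. Its error exceeds $2r'$ with probability at most $2E_0\Pi_n(\|\mathbf C_1-\mathbf C_{01}\|>r')$. ∎

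*Proof of Theorem 3.2(b).* Let $r^2=c'\min\{1,t\log(1/\tau)/n\}$, and let $\mathbf C_{01}$ equal $r/t$ on a $t\times t$ block and zero elsewhere.

As in Lemma S2, with prior probability at least $\tau_0^C$ we have $\|\mathbf C_k\|\le1/n$ and $\|\boldsymbol\gamma_k-\boldsymbol\gamma_{0k}\|\le2/n$ for all $k$, and $\|\Sigma-I_K\|\le1/n$. By (6), $E_0\mathcal M^{-1}\le\tau_0^{-C}e^{Cnr^2}$.

Put $y=\{r/(2t\sqrt\tau)\}^{1/2}\ge\tau^{-1/8}$. Suppose that in each factor fewer than $t/4$ of the $t$ relevant rows have length at least $y$. Then at least $9t^2/16$ entries of the block are below $r/(2t)$, so $\|\mathbf C_1-\mathbf C_{01}\|>r/3$. Hence

$$
\Pi(\|\mathbf C_1-\mathbf C_{01}\|\le r/3)\le2^{t+1}(C\tau^{\underline a/4})^{t/4}\le\tau^{\underline at/32}.
$$

By the argument for (5), the expected posterior mass of this ball is at most $\tau_0^{-C}e^{Cnr^2}\tau^{\underline at/64}$. This is at most $1/2$ when $c'$ is small and the constant in the hypothesis is large. ∎

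*Proof of Theorem 3.2(c).* Here $\|\mathbf C\|=\|\mathbf A\|\|\mathbf B\|/(np)$, so $\Delta\le1$ implies $\min(\|\mathbf A\|^2,\|\mathbf B\|^2)\le(b+1)np=o(p^{3/2})$. Lemma S1(iv) with $m=\sqrt p$ gives

$$
E_0\int_{\Delta\le1}L\,d\Pi=\Pi(\Delta\le1)\le2e^{-\sqrt p}.
$$

With probability tending to one, all $|y_i|$ and $\|x_i\|$ are at most $p^2$. The set $\{\|\theta\|\le p^3,\ p^{10}\le\Sigma\le2p^{10}\}$ has prior mass at least $p^{-C}$, and on it $L\ge p^{-Cn}$. Thus $\mathcal M\ge p^{-Cn}$. Since $n\log p=o(\sqrt p)$, Markov's inequality proves the claim. ∎

*Proof of Corollary 3.3.* If (4) holds, then $s=o(n)$ and $s\log(en/s)=o(n)$. So $D=o(n)$, and Theorem 3.1(a) gives consistency. Conversely, if $s\log(ep/s)\ne o(n)$, Theorem 3.2(a) rules out uniform consistency. If $s\log(ep/s)=o(n)$ but (4) fails, Theorem 3.2(b) applies along a subsequence. This proves (i).

In (ii) we have $D\asymp n\varepsilon_n^2$, which gives the upper bound. Theorem 3.2(a) supplies the lower bound $s\log(ep/s)$. Theorem 3.2(b) supplies $t\log(1/\tau)$, unless this term is below $C\log(1/\tau_0)=O\{s\log(ep/s)\}$, in which case it does not affect the order.

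In (iii), $n\le p$ and $t\le p$ give $t\log(npd)\le3t\log p+t\log(ed/t)$. Under either stated condition this is $O(D_*)$. Since also $D_*\le n\varepsilon_n^2$, the claim follows from Theorem 3.2(a). ∎
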